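# Identification of Partially Observed Linear Causal Models: A Short Proof by Counting Non-Zero Entries

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear causal model with latent variables is not determined by its observed mixing matrix, but it may be the only sparsest model with that matrix. Adams, Hansen and Zhang showed that this is so, up to renaming and rescaling the latent variables, under two graphical conditions and a generic condition on the coefficients. Their proof rebuilds the graph layer by layer. In this paper, we derive the same theorem from one elementary inequality, which follows from the rank–nullity theorem. Summing the inequality over the variables compares the true model with an arbitrary competitor. The argument needs no induction, and it also rules out cyclic competitors. For completeness, we prove the converse as well, making explicit a degenerate case which has to be excluded.

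## 1 Introduction

In causal discovery, the variables of greatest interest are often the ones that were not measured. If the system is linear and its noise is non-Gaussian or suitably heterogeneous, the data can reveal the net effect of each noise term on the measured variables, up to order and scale [1, 2]. Many causal graphs produce the same net effects, so one asks when the sparsest of them is unique.

The main theorem of Adams, Hansen and Zhang [1, Theorem 3] answers this question. It states that the true model is the unique sparsest one if it satisfies the bottleneck condition, strong non-redundancy and bottleneck faithfulness. They also show that the first two conditions are necessary [1, Theorem 2]. Their proof of sufficiency passes through four lemmas and several auxiliary propositions, and we know of no later simplification.

In this work, we prove the main theorem with its hypotheses and conclusion unchanged. The idea is to ask how many noise terms must be shifted in order to move one variable while keeping every other observed variable still. One can always shift the noise of that variable and cancel the effect at its children. We show that every other way involves more noise terms, and the theorem follows by summation. The complete proof is in Section A.2 of the supplement. It uses only basic linear algebra and does not depend on our treatment of necessity.

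## 2 Problem setup

We adopt the setting of [1]. Variables indexed by $\mathcal V=\{1,\dots,p\}$ obey

$$\mathbf V=\mathbf F\mathbf V+\varepsilon, \tag{1}$$

where $\mathbf F$ is the weighted adjacency matrix of a directed acyclic graph. The variables in $\mathcal X\subseteq\mathcal V$ are observed, and those in $\mathcal L=\mathcal V-\mathcal X$ are latent.

### 2.1 Notation

Subscripts select rows and superscripts select columns. Thus $\mathbf A_K^J$ has rows $K$ and columns $J$, and $\mathbf A^i$ is the $i$-th column. The number of non-zero entries of a vector or matrix is $\|\cdot\|_0$. A **monomial** matrix has exactly one non-zero entry in each row and each column.

There is an edge $i\to j$ when $\mathbf F_j^i\ne0$, and $\mathrm{Ch}(i)$ is the set of children of $i$. All paths are directed, and a single vertex counts as a path. A **causal order** lists every variable before its children. We put

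$$\mathbf Q:=\mathbf I-\mathbf F,\qquad \mathbf M:=\mathbf Q^{-1}.$$

The columns of $\mathbf Q$ are linearly independent, and

$$\operatorname{supp}\mathbf Q^i=\{i\}\cup\mathrm{Ch}(i),\qquad \mathbf M\mathbf Q^i=\mathbf I^i. \tag{2}$$

### 2.2 Identification and minimality

By (1), the observed variables are $\mathbf M_{\mathcal X}\varepsilon$. The question is what can be learned from the class

$$\mathcal M:=\{\mathbf M_{\mathcal X}\mathbf G:\mathbf G\text{ monomial}\}.$$

Recovering $\mathcal M$ from data is a separate problem, treated in [2] and [1, Theorem 1]. It plays no role below.

An acyclic $p\times p$ adjacency matrix $\hat{\mathbf F}$ **generates** $\mathcal M$ if $((\mathbf I-\hat{\mathbf F})^{-1})_{\mathcal X}\in\mathcal M$. Multiplying on the right by $\mathbf I-\hat{\mathbf F}$ shows that this holds exactly when, for some monomial $\mathbf G$,

$$\mathbf M_{\mathcal X}\mathbf W=\mathbf I_{\mathcal X},\qquad\text{where }\mathbf W:=\mathbf G(\mathbf I-\hat{\mathbf F}). \tag{3}$$

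Note that $\|\mathbf W\|_0=p+\|\hat{\mathbf F}\|_0$, whatever $\mathbf G$ is.

A **relabeling** of $\mathbf F$ is a matrix $\mathbf H^{-1}\mathbf F\mathbf H$, where $\mathbf H$ is monomial and $\mathbf H_{\mathcal X}=\mathbf I_{\mathcal X}$. It renames and rescales the latent variables. It has as many edges as $\mathbf F$, and it generates $\mathcal M$ because $(\mathbf H^{-1}\mathbf M\mathbf H)_{\mathcal X}=\mathbf M_{\mathcal X}\mathbf H$.

A generator of $\mathcal M$ is **minimal** if no generator has fewer edges. As in [1, equation (6)], $\mathbf F$ is **identified up to trivialities** if the minimal generators of $\mathcal M$ are exactly the relabelings of $\mathbf F$.

## 3 Necessary conditions for identification of F up to trivialities

For sets $J,K,B\subseteq\mathcal V$, which may overlap, $B$ is a **bottleneck** from $J$ to $K$ if it meets every path from $J$ to $K$. It is **minimal** if it has the least possible size. The two graphical conditions of [1] read as follows.

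**Condition 1** (Bottleneck). *For each $i$, every bottleneck $B$ from $\mathrm{Ch}(i)$ to $\mathcal X$ has $|B|\ge|\mathrm{Ch}(i)|$, with equality only if $B=\mathrm{Ch}(i)$.*

**Condition 2** (Strong Non-Redundancy). *For each $l\in\mathcal L$, there is no $i\neq l$ with $\mathrm{Ch}(l)\subseteq\mathrm{Ch}(i)\cup\{i\}$.*

Their necessity requires one qualification. Consider the model whose only edge joins one latent parent to one observed child, with no other variables. Its generators are the models with that edge and any non-zero weight, and these are its relabelings. So it is identified up to trivialities, although it violates Condition 2.

Call a latent variable **degenerate** if it has no parents and at most one child. Its column in $\mathbf M_{\mathcal X}$ is zero or proportional to another column. Such columns are customarily excluded when $\mathcal M$ is recovered from data, and we read [1, Theorem 2] as excluding them tacitly.

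**Theorem 1** (cf. [1, Theorem 2]). *If $\mathbf F$ is identified up to trivialities, then Condition 1 holds, and Condition 2 holds for every latent $l$ which is not degenerate.*

## 4 Sufficient conditions for identification of F up to trivialities

### 4.1 Bottleneck faithfulness

The third condition of [1] concerns the weights.

**Condition 3** (Bottleneck Faithfulness). *For all $J\subseteq\mathcal V$ and $K\subseteq\mathcal X$, the rank of $\mathbf M_K^J$ equals the size of a minimal bottleneck from $J$ to $K$.*

### 4.2 Identifiability

Shifting the noise by a vector $\mathbf w$ shifts the variables by $\mathbf M\mathbf w$. Say that $\mathbf w$ **isolates** $i$ if

$$(\mathbf M\mathbf w)_i\ne0\qquad\text{and}\qquad(\mathbf M\mathbf w)_x=0\ \text{ for all }x\in\mathcal X-\{i\}.$$

Other latent variables are allowed to move. By (2), the column $\mathbf Q^i$ isolates $i$. Our only lemma says that it is the sparsest vector to do so.

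**Lemma 1.** *Assume Conditions 1–3. If $\mathbf w$ isolates $i$, then $\|\mathbf w\|_0\ge\|\mathbf Q^i\|_0$, with equality only if $\mathbf w$ is a multiple of $\mathbf Q^i$.*

For any generator of $\mathcal M$, the columns of the matrix $\mathbf W$ in (3) can be paired with the variables so that each column isolates its partner. Adding up the $p$ inequalities gives the main theorem.

**Theorem 2** ([1, Theorem 3]). *If $\mathbf F$ satisfies Conditions 1–3, then $\mathbf F$ is identified up to trivialities.*

## 5 Relation to existing work

The closest work is [1], to which the conditions and both theorems are due. Three ingredients of our proof of Theorem 2 also appear there: the identity $\mathbf M_{\mathcal X}\mathbf Q=\mathbf I_{\mathcal X}$, the use of a bottleneck to bound the support of a solution (their Lemma 2), and the choice of a last vertex to exhibit a redundancy (their supplementary Proposition 6). Our proof of Theorem 1 uses their modifications of $\mathbf F$, written as column operations, and adds a check that the results are not relabelings.

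The difference lies in the scope of the support bound. Their Lemma 2 applies to sets containing no ancestor of the variable in question, so the causal order has to be found before the lemma can be used. This leads to a recursively defined sequence of layers, a family of minimization problems for each layer, and a four-part test for membership in the next layer (their Lemma 3). Two further lemmas recover the weights and locate the observed variables. Our Lemma 1 puts no restriction on the support, and so all of these steps disappear. The count also handles directly those competitors which violate the three conditions. The longer argument does describe a reconstruction procedure, which ours does not.

The remaining tools have precedents too. The dimension count in Lemma 1 is a local version of the one in Ardila's proof [3] of the Ingleton–Piff duality between strict gammoids and transversal matroids [4]. Sparsest bases of null spaces were studied by Coleman and Pothen [5]. Anandkumar et al. [6] identify latent structure by showing, under an expansion condition, that the true columns are the sparsest vectors in their span. Pairing columns through a non-zero term of a determinant is a standard device in identification by sparsity; see, for example, [7]. A recent comparison of sparse bases in an instrumental-variable model is [8]. Our last step is the permutation argument of Shimizu et al. [9, Lemma 1], which we reprove in place.

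Other work addresses neighboring questions. Salehkaleybar et al. [10] characterize the latent variables that give rise to proportional columns. Dai et al. [11] use the duality of [4] to determine when two latent-variable graphs, possibly cyclic, yield the same set of distributions. That is a comparison of whole parameter families, whereas Theorem 2 concerns all generators of one given $\mathcal M$. Cai and Hara [12] estimate sparsest graphs when the latent variables are independent confounders.

## 6 Conclusion and discussions

The identification theorem of [1] reduces to the fact that each column of $\mathbf I-\mathbf F$ is the sparsest shift isolating its variable. Each hypothesis has one job. Faithfulness turns a sparse shift into a small bottleneck, the bottleneck condition bounds the size of that bottleneck, and non-redundancy settles the case of equality.

The proof gives slightly more than was stated. It uses Condition 3 only when $K$ omits at most one observed variable. Of the competitor $\hat{\mathbf F}$, it uses only that the diagonal is zero and that $\mathbf I-\hat{\mathbf F}$ is invertible. Hence $\mathbf F$ remains the unique sparsest generator, up to relabeling, when models with feedback cycles are admitted.

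## References

[1] J. Adams, N. R. Hansen and K. Zhang. Identification of partially observed linear causal models: Graphical conditions for the non-Gaussian and heterogeneous cases. *NeurIPS*, 2021.

[2] J. Eriksson and V. Koivunen. Identifiability, separability, and uniqueness of linear ICA models. *IEEE Signal Processing Letters*, 11, 2004.

[3] F. Ardila. Transversal and cotransversal matroids via their representations. *Electronic Journal of Combinatorics*, 14, N6, 2007.

[4] A. W. Ingleton and M. J. Piff. Gammoids and transversal matroids. *Journal of Combinatorial Theory, Series B*, 15:51–68, 1973.

[5] T. F. Coleman and A. Pothen. The sparse null space basis problem. Technical Report 84-598, Cornell University, 1984.

[6] A. Anandkumar, D. Hsu, A. Javanmard and S. Kakade. Learning linear Bayesian networks with latent variables. *ICML*, 2013.

[7] Y. Zheng, I. Ng and K. Zhang. On the identifiability of nonlinear ICA: Sparsity and beyond. *NeurIPS*, 2022.

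[8] Instrumental-variable causal representation learning with correlated disturbances. arXiv:2612.16087, 2026.

[9] S. Shimizu, P. O. Hoyer, A. Hyvärinen and A. Kerminen. A linear non-Gaussian acyclic model for causal discovery. *JMLR*, 7, 2006.

[10] S. Salehkaleybar, A. Ghassami, N. Kiyavash and K. Zhang. Learning linear non-Gaussian causal models in the presence of latent variables. *JMLR*, 21, 2020.

[11] H. Dai, I. Albrecht, P. Spirtes and K. Zhang. Distributional equivalence in linear non-Gaussian latent-variable cyclic causal models: Characterization and learning. *ICLR*, 2026. arXiv:2603.04780.

[12] M. Cai and H. Hara. Learning sparsest linear causal DAGs with latent confounders via higher-order cumulants. arXiv:2607.05984, 2026.

# Supplementary Material

## A Proofs

### A.1 Proof of Theorem 1 (necessity)

Suppose $\mathbf F$ is identified up to trivialities. Form $\mathbf W$ from $\mathbf Q$ by replacing the column $\mathbf Q^i$ with a vector $\mathbf w$ satisfying $\mathbf M_{\mathcal X}\mathbf w=\mathbf I_{\mathcal X}^i$. By (2), adding multiples of latent columns of $\mathbf Q$ to $\mathbf Q^i$ gives such a vector.

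Call the replacement *admissible* if, in some causal order and possibly after permuting rows, $\mathbf W$ is lower triangular with non-zero diagonal. Then $\mathbf W=\mathbf G(\mathbf I-\hat{\mathbf F})$ with $\mathbf G$ monomial and $\hat{\mathbf F}$ acyclic, and $\hat{\mathbf F}$ generates $\mathcal M$ by (3). Therefore:

$(\ast)$ *An admissible replacement has $\|\mathbf w\|_0\ge\|\mathbf Q^i\|_0$. If equality holds, then $\hat{\mathbf F}$ is a relabeling of $\mathbf F$.*

*Bottleneck condition.* Suppose $B\ne\mathrm{Ch}(i)$ is a bottleneck from $\mathrm{Ch}(i)$ to $\mathcal X$ with $|B|\le|\mathrm{Ch}(i)|$. Then some child $s$ of $i$ lies outside $B$. Let $S$ be the set of endpoints of paths which start in $\mathrm{Ch}(i)$ and avoid $B$. It consists of latent proper descendants of $i$, and all children of $S\cup\{i\}$ lie in $S\cup B$.

Since $\mathbf Q_S^S$ is unit triangular, we can choose $\mathbf c$ so that $\mathbf w=\mathbf Q^i+\mathbf Q^S\mathbf c$ vanishes on $S$. Then $w_i=1$. Every other non-zero entry is at some $b\in B$ which is reached from $i$ by a path with interior in $S$; fix one such path for each $b$. The replacement is admissible and $\|\mathbf w\|_0\le1+|B|\le\|\mathbf Q^i\|_0$. By $(\ast)$, the old and new graphs are isomorphic.

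Now expand each edge $i\to b$ of the new graph into its fixed path. This maps the paths of the new graph to paths of the old one. The map is injective, since it is undone by deleting the run of vertices of $S$ following $i$, and it misses the path $(i,s)$. So the new graph has fewer paths, a contradiction.

*Strong non-redundancy.* Call a latent variable *thin* if it has at most one child. A thin $v$ has no parent $u$, since $(\mathrm{Ch}(u)-\{v\})\cup\mathrm{Ch}(v)$ would violate Condition 1. Hence the thin variables are exactly the degenerate ones. Let $Z$ be the span of their columns in $\mathbf Q$.

We claim that $Z$ contains every $\mathbf z$ with $\mathbf M_{\mathcal X}\mathbf z=0$ and $\|\mathbf z\|_0\le2$. For $\mathbf z\neq0$, let $v$ be the first vertex of its support in a fixed causal order, and scale so that $z_v=1$. Then $(\mathbf M\mathbf z)_v=1$, so $v$ is latent. Replacing $\mathbf Q^v$ with $\mathbf z$ is admissible, so $v$ is thin by $(\ast)$. The vector $\mathbf z-\mathbf Q^v$ again satisfies the hypotheses of the claim and is supported after $v$. The claim follows by backward induction on $v$.

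Suppose now that $\mathrm{Ch}(l)\subseteq\mathrm{Ch}(i)\cup\{i\}$, where $l\ne i$ is latent and not thin. Then $i$ is not thin either, for otherwise it would have to be a child of $l$. Pick $k\in\mathrm{Ch}(l)$, taking $k=i$ if possible. Choose $t\ne0$ so that $\mathbf w=\mathbf Q^i+t\mathbf Q^l$ vanishes at $k$. Compared with $\mathbf Q^i$, the support loses $k$ and gains at most $l$. Replacing $\mathbf Q^i$ with $\mathbf w$ is admissible:

- If $k\ne i$, then $\mathrm{Ch}(l)\subseteq\mathrm{Ch}(i)$, so some causal order places $l$ after $i$. In that order, $\mathbf W$ is unit lower triangular.
- If $k=i$, some causal order places $l$ immediately before $i$. Since $w_i=0$, $w_l=t$ and $\mathbf Q_i^l\neq0$, swapping rows $l$ and $i$ makes $\mathbf W$ lower triangular with non-zero diagonal.

By $(\ast)$, $\mathbf W=\mathbf E\mathbf Q\mathbf H$ for monomial $\mathbf E$ and $\mathbf H$ with $\mathbf H_{\mathcal X}=\mathbf I_{\mathcal X}$. From $\mathbf M_{\mathcal X}\mathbf W=\mathbf I_{\mathcal X}$ we get $\mathbf M_{\mathcal X}\mathbf E=\mathbf M_{\mathcal X}$. By the claim, all columns of $\mathbf E-\mathbf I$ lie in $Z$. Hence

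$$\mathbf Q^i+t\mathbf Q^l=\mathbf E\mathbf Q\mathbf H^i\in\mathbf Q\mathbf H^i+Z.$$

The left side involves the columns of two variables which are not thin, and the right side involves at most one such column. This contradicts the independence of the columns of $\mathbf Q$. $\square$

### A.2 Proofs of Theorem 2 (the main theorem) and its lemma

#### A.2.1 Proof of Lemma 1

**Lemma 1.** *Assume Conditions 1–3. If $\mathbf w$ isolates $i$, then $\|\mathbf w\|_0\ge\|\mathbf Q^i\|_0$, with equality only if $\mathbf w$ is a multiple of $\mathbf Q^i$.*

*Proof.* Let $J=\operatorname{supp}\mathbf w$ and $K=\mathcal X-\{i\}$, and let $B$ be a minimal bottleneck from $J$ to $K$. Since $\mathbf w\ne0$ and $\mathbf M_K\mathbf w=0$, Condition 3 gives

$$|B|=\operatorname{Rank}(\mathbf M_K^J)<|J|.$$

Let $U$ be the set of vertices outside $B$ from which every path to $K$ meets $B$. Then $U$ is disjoint from $K$, and $U\cup B$ contains $J$ and all children of $U$.

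Consider the space of vectors $\mathbf z$ supported in $U\cup B$ with $\mathbf M_K\mathbf z=0$. Its dimension is at most $|U|$, because $\operatorname{Rank}(\mathbf M_K^{U\cup B})\ge\operatorname{Rank}(\mathbf M_K^J)=|B|$. By (2), it contains the independent vectors $\mathbf Q^u$, $u\in U$, so these span it. It also contains $\mathbf w$. Thus

$$\mathbf w=\sum_{u\in U}c_u\mathbf Q^u. \tag{4}$$

Hence $\mathbf M\mathbf w$ is supported in $U$, and so $i\in U$.

It follows that $B$ is a bottleneck from $\mathrm{Ch}(i)$ to $K$. It is also one from $\mathrm{Ch}(i)$ to $\mathcal X$, since no path leads from $\mathrm{Ch}(i)$ back to $i$. By Condition 1,

$$\|\mathbf w\|_0\ge|B|+1\ge|\mathrm{Ch}(i)|+1=\|\mathbf Q^i\|_0,$$

and equality forces $B=\mathrm{Ch}(i)$. In that case $U=\{i\}$. Otherwise, the last vertex of $U-\{i\}$ in a causal order would be latent and have all its children in $\mathrm{Ch}(i)\cup\{i\}$, contrary to Condition 2. So (4) reads $\mathbf w=c_i\mathbf Q^i$. $\square$

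#### A.2.2 Proof of Theorem 2

**Theorem 2.** *If $\mathbf F$ satisfies Conditions 1–3, then $\mathbf F$ is identified up to trivialities.*

*Proof.* Let $\hat{\mathbf F}$ generate $\mathcal M$, take $\mathbf W=\mathbf G(\mathbf I-\hat{\mathbf F})$ as in (3), and put $\mathbf H=\mathbf M\mathbf W$. Then $\mathbf H$ is invertible and $\mathbf H_{\mathcal X}=\mathbf I_{\mathcal X}$.

A non-zero term of $\det\mathbf H$ gives a permutation $\pi$ with $\mathbf H_i^{\pi(i)}\ne0$ for all $i$. An observed row $x$ of $\mathbf H$ has only one non-zero entry, which must be in column $\pi(x)$. Hence $\mathbf H_x^{\pi(i)}=0$ for $x\in\mathcal X-\{i\}$, and $\mathbf W^{\pi(i)}$ isolates $i$. By Lemma 1,

$$p+\|\hat{\mathbf F}\|_0=\sum_i\|\mathbf W^{\pi(i)}\|_0\ \ge\ \sum_i\|\mathbf Q^i\|_0=p+\|\mathbf F\|_0.$$

So $\mathbf F$ and its relabelings are minimal.

If $\hat{\mathbf F}$ is also minimal, then each $\mathbf W^{\pi(i)}$ is a multiple of $\mathbf Q^i$, so $\mathbf H$ is monomial. Put $\mathbf E=\mathbf H\mathbf G^{-1}$, which is monomial as well. From $\mathbf Q\mathbf H=\mathbf G(\mathbf I-\hat{\mathbf F})$ we obtain

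$$\mathbf E\mathbf Q=\mathbf I-\mathbf H\hat{\mathbf F}\mathbf H^{-1}. \tag{5}$$

Conjugation by a monomial matrix permutes the diagonal entries, so the right side has unit diagonal. If row $j$ of $\mathbf E$ has its non-zero entry in column $\sigma(j)$, this says that $\mathbf E_j^{\sigma(j)}\mathbf Q_{\sigma(j)}^j=1$. Thus $\sigma(j)$ is $j$ or a child of $j$. As the graph of $\mathbf F$ has no cycles, the permutation $\sigma$ is the identity, and then $\mathbf E=\mathbf I$. By (5), $\hat{\mathbf F}=\mathbf H^{-1}\mathbf F\mathbf H$ is a relabeling of $\mathbf F$. $\square$
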